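# Geometric Ergodicity and Sharp Mean Field Accuracy in Deep Batch-Normalized SELU and CELU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joudaki, Daneshmand and Bach bounded the error of mean field theory in deep batch-normalized networks of finite width. Their bound assumes that the hidden representations form a geometrically ergodic chain, which they left as a conjecture. We prove geometric ergodicity for two of their activations, SELU and CELU, at a rate independent of the width $d$ and the batch size $n$. The result holds for every non-degenerate input, provided $n$ is large and $d\ge n\log^7n$. We also reduce the spectral error from $n/\sqrt d$ to the optimal order $\sqrt{n/d}$, with exponential tails at arbitrarily large depth. Finally, we find the leading constant of the stationary error, which exceeds the Marchenko–Pastur value.

## 1 Introduction

Mean field theory replaces the random Gram matrices of a neural network at initialization by a deterministic recursion. At finite width, each layer adds a sampling error to this recursion. Whether the prediction survives at large depth depends on whether later layers forget these errors.

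Joudaki, Daneshmand and Bach [1] studied this question for multilayer perceptrons with batch normalization (BN-MLPs). Their main theorem assumes that the representations mix in total variation at some rate $\alpha_{\rm mix}>0$, and that $d\gtrsim n^2\|G_*^{-1}\|$, where $G_*$ is the mean field Gram matrix. With probability $1-O(t^{-2})$, it bounds the relative error of every eigenvalue at depth $\ell$ by a multiple of
$$t\big(e^{-\alpha_{\rm mix}\ell/2}+\varepsilon\log(1/\varepsilon)\big),\qquad \varepsilon=n\|G_*^{-1/2}\|/\sqrt d .$$

Does a nonlinear BN-MLP really mix at a rate that survives as the width grows, and what is its true error? We answer both questions for the exponential linear units. The error is of order
$$e^{-c\cdot\text{depth}}+\sqrt{\text{batch size}/\text{width}},$$
with an absolute constant $c>0$.

### 1.1 Contributions

For SELU and CELU networks with Gaussian weights, we prove the following.

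- The hidden representations are geometrically ergodic at an absolute rate (Theorem 1).
- Their spectrum concentrates at the rate $\sqrt{n/d}$, at nearly linear width and with no assumption on the dynamics (Theorem 2).
- This rate is optimal, and the stationary spectral variance has an explicit leading constant (Corollary 3).

## 2 Motivation

Yang et al. [2] computed the symmetric fixed point of the infinite-width BN recursion and its linearization. They proved global convergence for the linear activation and assumed it for the others. Daneshmand et al. [3] obtained a finite-width bound for linear activations, assuming a lower bound on singular values at every layer. Meterez et al. [4] treated linear BN networks with orthogonal weights.

For nonlinear activations, Joudaki et al. [5] used the log-determinant of the Gram matrix as a Lyapunov function, under layer normalization and at infinite width. We borrow that function. Klambauer et al. [6] designed SELU so that the mean field variance of a single input contracts. Fan and Wang [7] found the limiting spectrum of unnormalized networks at proportional width, for fixed depth and nearly orthogonal inputs. None of these results controls a nonlinear BN chain at finite width and unbounded depth.

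## 3 Problem settings and background

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The Euclidean norm of the diagonal of $H$ is $\|H\|_{\rm dg}$. The symbol $\circ$ is the entrywise product, and $\operatorname{av}_i$ is the average over $i\le n$. Constants $c,C>0$ are absolute unless they visibly depend on a fixed parameter. Put $P=I-\mathbf 1\mathbf 1^\top/n$ and $k=n-1$.

**Setup.** As in [1], the representations $h_\ell\in\mathbb R^{d\times n}$ and their Gram matrices are
$$h_{\ell+1}=W_\ell\,\sigma(\phi(h_\ell)),\qquad G_\ell=\tfrac1d\,\sigma(\phi(h_\ell))^\top\sigma(\phi(h_\ell)).$$
The weights are independent $\mathcal N(0,1/d)$, and $\phi(x)=\sqrt n\,Px/|Px|$ acts on each row. The activation is
$$\sigma(x)=x\quad(x\ge0),\qquad \sigma(x)=\alpha(e^x-1)\quad(x<0).$$
Let $g\sim\mathcal N(0,1)$. CELU with its default parameter has $\alpha=1$. SELU has the value $\alpha=1.67326\ldots$ for which $\mathbb E\sigma(g)=0$. Its usual outer scale factor affects none of our statements. Define
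$$m=\mathbb E\sigma(g),\quad v=\operatorname{Var}\sigma(g),\quad \rho=\frac{(\mathbb E\sigma'(g))^2}{v},\quad \theta=\frac{\mathbb E[g\sigma'(g)(\sigma(g)-m)]}{v}.$$

| | $m$ | $v$ | $\rho$ | $\theta$ |
|---|---|---|---|---|
| CELU | 0.16052 | 0.61918 | 0.9367 | 0.8602 |
| SELU | 0 | 0.90582 | 0.9707 | 0.7826 |

The symmetric mean field fixed point of [1, 2] is $G_*=\mathbb E\,\sigma(\phi(\xi))\sigma(\phi(\xi))^\top$, where $\xi\sim\mathcal N(0,I_n)$.

**States.** The law of the next layer depends only on
$$\Sigma_\ell=nPG_\ell P/\operatorname{tr}(PG_\ell P).$$
A *state* is a positive definite operator $\Sigma$ on $\mathbf 1^\perp$ with trace $n$. Its determinant, inverse and eigenvalues are taken on that subspace. For $w\sim\mathcal N(0,\Sigma)$, let
$$Y=|w|^2/n,\quad s=Y^{-1/2},\quad z=sw,\quad y=P\sigma(z),\quad F=\mathbb Eyy^\top,\quad T=\operatorname{tr}F/n.$$
Let $\hat F,\hat T$ be the empirical versions of $F,T$ from $d$ independent copies of $y$. The next state is $\Sigma'=\hat F/\hat T$, and primes on functions of the state refer to it. The mean field map is $\Phi(\Sigma)=F/T$. By symmetry it fixes $\Sigma_*=(n/k)P$.

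## 4 What can slow down mixing?

Two equal inputs remain equal at every layer. By continuity, two nearly equal inputs remain nearly equal for any prescribed number of layers, with probability close to one. So convergence to a law on non-degenerate batches cannot be uniform in $h_0$, as Assumption 1 of [1] literally requires. A burn-in that depends on the input is necessary.

This also shows why local stability of $G_*$ is not enough. At unbounded depth, rare layers eventually bring the chain close to degeneracy. We must show that it returns from every state, however badly conditioned.

## 5 Main results

Throughout, $\sigma$ is SELU or CELU, $G_0$ is non-degenerate, and
$$n\ge n_0,\qquad d\ge n\log^7n,\qquad \ell_0=C\log n\,\log\big(2\|G_0\|\|G_0^{-1}\|\big),$$
where $n_0$ and $C$ are sufficiently large absolute constants.

### 5.1 Geometric ergodicity

**Theorem 1.** On the batches with $\operatorname{rank}(PGP)=n-1$, the chain $h_\ell$ has a unique invariant law $\pi_*$. Moreover,
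$$\|\operatorname{Law}(h_\ell)-\pi_*\|_{tv}\le e^{-c\ell}\qquad\text{for all }\ell\ge\ell_0+C\log d .$$

### 5.2 Spectral concentration

**Theorem 2.** For every $\ell\ge\ell_0$ and $1\le t\le cd$, with probability at least $1-e^{-t}-e^{-c\ell}$,
$$\max_i\Big|\frac{\lambda_i(G_\ell)}{\lambda_i(G_*)}-1\Big|\le\big\|G_*^{-1/2}G_\ell G_*^{-1/2}-I\big\|\le e^{-c\ell}+C\sqrt{\frac{n+t}{d}} .$$

For these activations, Theorem 2 removes the ergodicity assumption of [1]. It also lowers the required width from quadratic to nearly linear, and the stationary error by a factor of at least $\sqrt n$.

**Proof sketch.** Far from $\Sigma_*$, one layer increases $\log\det\Sigma$. If the normalizer $s$ were deterministic, Oppenheim's determinant inequality would reduce this claim to a scalar inequality. We prove a stable form of Oppenheim's inequality whose error does not depend on $\Sigma$. It absorbs both the random normalizer and the finite sample. Once the bulk is under control, the largest variance falls and the least eigenvalue rises. The chain then enters a region where $\Phi$ contracts.

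## 6 Consequences

**Corollary 3.** Under $\pi_*$, as $n\to\infty$ and uniformly in $d\ge n\log^7n$,
$$\mathbb E\|\Sigma-\Sigma_*\|_F^2=\frac{1+o(1)}{1-\rho^2}\cdot\frac{n^2}{d}.$$

If the operator norm in Theorem 2 equals $x\le1/2$, then $\|\Sigma_\ell-\Sigma_*\|_F\le C\sqrt n\,x$. Hence the order $\sqrt{n/d}$ cannot be improved.

Experiments in [1] suggest a Marchenko–Pastur bulk with ratio $n/d$. That law has variance $n/d$. For large batches, the expected stationary spectral variance is larger by the factor $(1-\rho^2)^{-1}$, about $8.2$ for CELU and $17.3$ for SELU. Fan and Wang [7] found a similar broadening at fixed depth without BN.

## 7 Proof of the main theorems

### 7.1 Main tools

For a state $\Sigma$, let $\lambda$ be its least eigenvalue, and put
$$t_i=\sqrt{\Sigma_{ii}},\quad q=\max_it_i^2,\quad \mu=\frac{\operatorname{tr}\Sigma^2}{n^2},\quad \mathcal D=\mu+\operatorname{av}_i(t_i-1)^2,\quad U=-\frac1k\log\det\Big(\frac kn\Sigma\Big)\ge0.$$
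We always have $|y|^2\le\alpha^2n$. Also $T\ge1/4$, because $\langle\sigma(z)-\sigma(-z),z\rangle\ge n$.

**(F1)** If $f$ is Lipschitz, $\mathbb Ef(g)=0$ and $|u|=1$, the subgaussian norm satisfies
$$\|\langle u,f(z)\rangle\|_{\psi_2}\le C\operatorname{Lip}(f)\Big(\|\Sigma\|+\sum_i(t_i-1)^2\Big)^{1/2}.$$
To see this, apply Gaussian concentration to $\langle u,f(w)\rangle$ and to $|w|$. Then use $|z-w|=\big||w|-\sqrt n\big|$ and $|\mathbb Ef(w_i)|\le\operatorname{Lip}(f)|t_i-1|$.

**(F2)** As $\mu\to0$, we have $s\to1$ in every fixed $L^p$. Indeed, $\operatorname{Var}Y=2\mu$, and the bound $\mathbb Ee^{-xY}\le(1+2x\sqrt\mu)^{-1/(2\sqrt\mu)}$ controls negative moments. If $\lambda\ge1/2$, then $\mathbb P(s>2)\le e^{-cn}$.

**(F3)** For $\epsilon\ge C\sqrt{n/d}$, with probability at least $1-e^{-cd\epsilon^2}$,
$$\mathbb E\min(\langle u,y\rangle^2,R)\le u^\top\hat Fu+R\epsilon\qquad\text{for all }u\text{ and }R>0.$$
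This is the Vapnik–Chervonenkis inequality for slabs, integrated over the level, as in the small-ball method [8].

**(F4)** For a function $X$ of a standard Gaussian vector $\xi$, with Hermite components $X_j$ of degree $j$, set
$$\|X\|_-^2=\sum_j\frac{\mathbb EX_j^2}{j+1}\le\mathbb EX^2 .$$
The dual norm is given by $\|\zeta\|_+^2=\mathbb E\zeta^2+\mathbb E|\nabla_\xi\zeta|^2$. Let $f$ be a Lipschitz map of $w=\Sigma^{1/2}\xi$. Expand the entries of its Jacobian in any $\|\cdot\|_-$-orthonormal basis, and let $B_\nu$ be the coefficient matrices. Since differentiation lowers the Hermite degree by one,
$$\operatorname{Cov}f(w)=\sum_\nu B_\nu\Sigma B_\nu^\top .$$

We apply (F4) to a truncation of $y$. Put
$$\bar s=\min(s,11),\qquad \bar y=(\bar s/s)\,y,\qquad a_i=\bar s\,\sigma'(z_i),\qquad K_i=\|a_i\|_-^2 .$$
The map $w\mapsto\bar y$ is $C$-Lipschitz, with Jacobian
$$J=\bar s\,P\Big[\operatorname{diag}\sigma'(z)-\tfrac1n\big(z\circ\sigma'(z)-1_{s>11}\,\sigma(z)\big)z^\top\Big]P .$$
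Since $\bar s\ge1-(Y-1)/2$, we have $\mathbb E\bar s\ge1$. Therefore $1/4\le K_i\le C$.

### 7.2 A stable Oppenheim inequality

Oppenheim's inequality states that $\det(K\circ\Sigma)\ge\det\Sigma\prod_iK_{ii}$ for positive semidefinite matrices [9]. The next lemma perturbs it. In the language of Gurvits [10], it is a lower bound on a capacity.

**Lemma 4.** Let $B_\nu,D_\nu$, $\nu\ge0$, be real $n\times n$ matrices, with every $D_\nu$ diagonal. Suppose that
$$\sum_\nu D_\nu^2=\operatorname{diag}(K_i)\preceq CI,\qquad\|B_0^{-1}\|,\|D_0^{-1}\|\le C,\qquad\sum_\nu\|B_\nu-D_\nu\|_F^2\le\epsilon^2n.$$
Then, for every $\Sigma\succ0$,
$$\log\det\sum_\nu B_\nu\Sigma B_\nu^\top\ge\log\det\Sigma+\sum_i\log K_i-C'\epsilon n .$$

*Proof.* By taking limits, assume the family is finite. First,
$$\log|\det(B_0^{-1}D_0)|\le\sqrt n\,\|B_0^{-1}D_0-I\|_F\le C\epsilon n.$$
For $\nu\ge1$ put $C_\nu=B_0^{-1}B_\nu$ and $E_\nu=D_0^{-1}D_\nu$. The hypotheses give $\sum\|C_\nu-E_\nu\|_F^2\le C\epsilon^2n$.

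Choose anticommuting Hermitian $p\times p$ matrices $\gamma_\nu$ with $\gamma_\nu^2=I$. Set
$$\mathcal A=\sum\gamma_\nu\otimes C_\nu,\qquad \mathcal H=\sum\gamma_\nu\otimes E_\nu .$$
Then $\|\mathcal A-\mathcal H\|_F^2\le Cp\epsilon^2n$. The matrix $\mathcal H$ is Hermitian, and $\mathcal H^2=I\otimes\sum E_\nu^2$.

Let $\tilde C_\nu=\Sigma^{-1/2}C_\nu\Sigma^{1/2}$ and $\tilde{\mathcal A}=\sum\gamma_\nu\otimes\tilde C_\nu$. The diagonal blocks of $I+\tilde{\mathcal A}\tilde{\mathcal A}^*$ average to $I+\sum\tilde C_\nu\tilde C_\nu^\top$. Fischer's inequality, concavity of $\log\det$, and Weyl's majorization of eigenvalues by singular values give
$$\log\det\Big(I+\sum\tilde C_\nu\tilde C_\nu^\top\Big)\ge\frac1p\log\det(I+\tilde{\mathcal A}\tilde{\mathcal A}^*)\ge\frac1p\sum_j\log\big(1+|\lambda_j(\mathcal A)|^2\big).$$
The right side does not involve $\Sigma$, because $\tilde{\mathcal A}$ is similar to $\mathcal A$.

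Kahan's theorem [11] states that, for Hermitian $\mathcal H$ and arbitrary $\mathcal A$, some ordering satisfies $\sum_j|\lambda_j(\mathcal A)-\lambda_j(\mathcal H)|^2\le2\|\mathcal A-\mathcal H\|_F^2$. Since $\log(1+x^2)$ is 1-Lipschitz, the right side above is at least $\log\det(I+\sum E_\nu^2)-C\epsilon n$. Add $\log\det\Sigma+2\log|\det B_0|$ to conclude. ∎

### 7.3 One step of the chain

The first input is a scalar inequality, proved in Appendix A.

**Lemma 5.** Every state satisfies $\operatorname{av}_i\log K_i-\log T\ge c\mathcal D$. Moreover, for all $t\ge0$,
$$\Psi(t):=\mathbb E(\sigma(tg)-m)^2\le v+\theta v(t^2-1).$$

The second input supplies the invertible matrix $B_0$.

**Lemma 6.** There is an absolute $\tau>0$ such that $\zeta=e^{-\tau Y}$ satisfies $c\le\|\zeta\|_+\le C$ and $\mathbb E\zeta a_i\ge c$, and $u^\top\mathbb E[\zeta J]u\ge c$ for all unit $u\perp\mathbf 1$.

*Proof.* Average $J$ over $\pm w$. The average of $\sigma'(\pm x)$ is at least $1/2$. The function $x\sigma'(x)-\sigma(x)$ vanishes for $x>0$ and lies in $[0,\alpha|x|/e]$ for $x<0$. So when $s>11$, the averaged rank-one term has norm at most $\alpha/(2e)<1/3$. In all cases, the averaged value of $u^\top Ju$ is at least
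$$\bar s/6-C|\langle u,w\rangle|/\sqrt n.$$

Tilting by $\zeta$ makes $w$ Gaussian with covariance $\Sigma(I+2\tau\Sigma/n)^{-1}$. Under the tilt, $\mathbb EY\le1$, so $\mathbb E\bar s\ge1$, while $\mathbb E\langle u,w\rangle^2/n\le1/(2\tau)$. Take $\tau$ large and use $\mathbb E\zeta\ge e^{-\tau}$. The bound on $\mathbb E\zeta a_i$ follows in the same way. Finally, $\|\zeta\|_+^2\le1+4\tau^2\mu$. ∎

**Lemma 7.** For every state, outside an event of probability $\exp(-cd/\log^{6.8}n)$:

(i) $U'\le U-c\mathcal D+C\log^{-1.1}n$;

(ii) $\lambda'\ge c\lambda$.

For fixed $\epsilon,p>0$ and $\delta\in(0,1/2)$, the following hold when $\mathcal D$ is small enough:

(iii) $q'\le1+\theta(q-1)+\epsilon q$, except with probability $d^{-p}$. If $\lambda\ge1/2$ and $q\le2$, the exceptional probability is at most $e^{-cd}$.

(iv) If $q\le1+\delta_1$, then $\lambda'\ge(1+c_1)\min(\lambda,1-\delta)$, except with probability $e^{-cd}$. Here $\delta_1\in(0,\delta)$ and $c_1>0$ depend only on $\delta$.

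*Proof.* (ii) For a unit $u\perp\mathbf 1$, let $f$ be $\langle u,\bar y\rangle/\sqrt\lambda$ clipped to $[-R,R]$. Either $\mathbb Ef^2\ge2$, or clipping has probability at most $2/R^2$. In the second case, for a large constant $R$, (F4) and Lemma 6 give
$$\mathbb Ef^2\ge\big|\mathbb E[\zeta1_{|f|<R}J^\top u]\big|^2/\|\zeta\|_+^2\ge c.$$
Now apply (F3) and $\hat T\le\alpha^2$.

(i) Work on the events of (ii) and of (F3) with $\epsilon=\log^{-3.4}n$. Regard $M=\hat F^{-1}/k$ as fixed, and take expectations over a fresh $w$. Averaging (F3) over $u\sim\mathcal N(0,M)$, at the level $\log^{2.3}n$, gives
$$\mathbb E\min(g^2\,y^\top My,\ \log^{2.3}n)\le1+\log^{-1.1}n,$$
with $g$ independent of $y$. Put $R=\log^{2.2}n$. The left side is at least $\mathbb E\min(y^\top My,R)\cdot\mathbb E\min(g^2,\log^{0.1}n)$. Hence
$$\mathbb E\min(y^\top My,R)\le1+2\log^{-1.1}n.\tag{1}$$

Let $\check y$ be the Euclidean projection of $\bar y$ onto the ellipsoid $\{x\perp\mathbf 1:x^\top Mx\le R\}$. Projection is 1-Lipschitz, whatever the shape of the ellipsoid. So the Jacobian $\check J$ of $\check y$ is bounded, and by (1) it equals $J$ outside an event of probability $2/R$.

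Set $Q=I-P$. The matrix $J+Q-\operatorname{diag}a$ has bounded rank and norm, so
$$\mathbb E\|\check J+Q-\operatorname{diag}a\|_F^2\le Cn/R .$$
In (F4), choose a basis whose zeroth coefficient is $X\mapsto\mathbb E[\zeta X]/\|\zeta\|_+$. Let $B_\nu$ and $D_\nu$ be the coefficients of $\check J+Q$ and $\operatorname{diag}a$. Since $\|\mathbb E\zeta(\check J-J)\|\le C/R$, Lemma 6 bounds $B_0^{-1}$ and $D_0^{-1}$. Lemma 4, applied to $\Sigma+Q$, yields
$$\log\det\operatorname{Cov}\check y\ge\log\det\Sigma+\sum_i\log K_i-Cn\log^{-1.1}n .$$
The arithmetic–geometric mean inequality and (1) give
$$\det(\hat F^{-1}\operatorname{Cov}\check y)^{1/k}\le\mathbb E\,\check y^\top M\check y\le1+2\log^{-1.1}n.$$
Hoeffding's inequality gives $\hat T\le T+\log^{-2}n$ with the required probability. Lemma 5 now proves (i).

(iii) Let $\mathcal D\to0$. By (F1) and (F2), $\|y_i-\sigma(w_i)+m\|_2=o(1+t_i)$. Therefore
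$$\mathbb Ey_i^2=\Psi(t_i)+o(1+t_i^2),\qquad T=v+o(1),$$
where we used that $\sqrt\Psi$ is Lipschitz. The variables $y_i^2/q$ have bounded moments of any fixed order. Apply Lemma 5, Rosenthal's inequality and a union bound. If $\lambda\ge1/2$ and $q\le2$, then (F2) and $|y_i|\le\alpha\sqrt n$ show that $\|y_i\|_{\psi_2}\le C$, so Bernstein's inequality applies.

(iv) Put $\lambda_0=\min(\lambda,1-\delta)$, and write $w=w^0+\sqrt{\lambda_0}P\xi$ with independent Gaussian summands. Define $f$ as in (ii), with $\lambda_0$ in place of $\lambda$. We may assume $\mathbb Ef^2\le2$, since $2>v$.

As $\mathcal D\to0$, both $\langle u,z\circ\sigma'(z)\rangle$ and $\langle u,\sigma'(z)\rangle$ are $o(\sqrt n)$ in $L^2$. The first claim is (F1). For the second, modify $\sigma'$ on a short interval $[-\epsilon,\epsilon]$ to make it Lipschitz, and use $\operatorname{av}_i\mathbb P(|z_i|\le\epsilon)\le C\epsilon+o(1)$. Also $|\sigma'(sx)-\sigma'(x)|\le C|\log s|$. Hence
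$$\|\nabla_\xi f-u\circ\sigma'(w)\|_2\le C/R+o(1).$$
Apply (F4) conditionally on $w^0$. By Mehler's formula,
$$\mathbb Ef^2\ge\sum_iu_i^2\,\Lambda\Big(t_i,\frac{k\lambda_0}{nt_i^2}\Big)-\frac CR-o(1),\qquad \Lambda(t,\omega)=\int_0^1\mathbb E\,\sigma'(tg)\sigma'(tg_{1-\omega x})\,dx,$$
where $g_r$ is standard normal with correlation $r$ to $g$.

The function $\Lambda$ extends continuously to $t=0$. It decreases in $\omega$, strictly when $t=1$, and $\Lambda(1,1)=v$. For $t<1$, inequality (A3) below gives $\Lambda(t,1)>v$. So $\Lambda>v$ on the compact set $\{t,\omega\in[0,1]:t^2\omega\le1-\delta\}$. A uniform margin persists for $t^2\le1+\delta_1$. Take $R$ large, and use (F3), Hoeffding's inequality and $T=v+o(1)$. ∎

On the exceptional events we use a crude bound that is uniform over states.

**Lemma 8.** Almost surely $\Sigma'$ is a state. For each fixed $A$,
$$\mathbb E\big(n^{A(U'-U)}\lambda/\lambda'\big)^2\le\exp\big(C_A(n+\log n\log d)\big).$$

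*Proof.* The map $\Theta(w)=y/s$ on $\mathbf 1^\perp$ is $C$-Lipschitz and homogeneous of degree one. Its derivative sends $z$ to $y$, and sends any $x\perp\mathbf 1,z$ to $P(\sigma'(z)\circ x)$. Its Jacobian determinant is therefore
$$\prod_i\sigma'(z_i)\cdot\frac1{n^2}\sum_{i<j}\frac{(z_i-z_j)(\sigma(z_i)-\sigma(z_j))}{\sigma'(z_i)\sigma'(z_j)}\ge\frac{e^{-n-\sqrt n}}{\alpha^2}\ge e^{-2n}.$$
Since $\langle\Theta(w),w\rangle>0$, the map has topological degree one. So almost every point has exactly one preimage, and $\Theta(w)$ has density at most $e^{2n}(\det\Sigma)^{-1/2}$. This proves the first claim.

Take $n$ copies of $\Theta(w)$, and let $D$ be the largest absolute determinant of $k$ of them. By Cramer's rule, the omitted copy lies in a parallelepiped of volume $2^kD$ determined by the others. Thus
$$\mathbb P\big(D\le\epsilon\sqrt{\det\Sigma}\big)\le C^n\epsilon .$$

Next write $w=w^0+\sqrt\lambda P\xi$. Given $w^0$, the vector $(\Theta(w)-\Theta(w^0))/\sqrt\lambda$ has density at most $e^{2n-c|x|^2}$. Its one-dimensional marginals thus have density at most $C^n$. The least singular value of $k$ copies is at least $k^{-1/2}$ times the least distance from one copy to the span of the others. So the largest least singular value $S$ among ten disjoint groups satisfies $\mathbb P(S\le\epsilon\sqrt\lambda)\le C^n\epsilon^{10}$.

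Let $Y_*$ be the largest $Y$ among these rows. Then
$$e^{U'-U}\le CdY_*\big(\sqrt{\det\Sigma}/D\big)^{2/k},\qquad \lambda/\lambda'\le CdY_*\lambda/S^2 .$$
Each $Y$ has bounded subexponential norm, so Hölder's inequality finishes the proof. ∎

### 7.4 Contraction near the fixed point

Put $\Delta=\|\Sigma-\Sigma_*\|$, $\Delta_1=\|\Sigma-\Sigma_*\|_{\rm dg}$ and $\kappa=1+\Delta+\Delta_1^2$. Consider the convex set
$$\mathcal K_\delta=\{\lambda\ge1-\delta,\ q\le1+\delta,\ \kappa\le\delta n\}.$$
On it, $\mathcal D\le3\delta$. In this subsection $o(1)$ refers to $\delta\to0$.

**Lemma 9.** Let $\Sigma,\tilde\Sigma\in\mathcal K_\delta$, and let $\kappa$ be the larger of their two values. Put $H=\Sigma-\tilde\Sigma$ and $H^+=\Phi(\Sigma)-\Phi(\tilde\Sigma)$. With $\|\cdot\|_\bullet$ either the operator or the Frobenius norm,
$$\|H^+-\rho H\|_\bullet\le o(1)\|H\|_\bullet+C\sqrt\kappa\,\|H\|_{\rm dg},$$
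$$\|H^+-\theta H\|_{\rm dg}\le o(1)\|H\|_{\rm dg}+C\|H\|/\sqrt n .$$
If $\kappa\le2$, the mean and the second moment matrix of $x=\sigma(z)-m\mathbf 1$ change by at most $C(\|H\|+\|H\|_{\rm dg})$.

*Proof.* It suffices to bound derivatives in the direction $H$. We mollify $\sigma$ and remove the mollification at the end. The functions $\sigma'(u)$, $u\sigma''(u)$ and $u^2\sigma''(u)$ stay uniformly bounded.

The derivative of a Gaussian expectation is $\frac12\mathbb E\mathcal L$, where $\mathcal L=\sum H_{ij}\partial_i\partial_j$. Put $\Pi=I-zz^\top/n$. Using $\operatorname{tr}H=0$, we find
$$\nabla z=s\Pi,\qquad \mathcal Lz=s^2\Big(\frac{3z^\top Hz}{n^2}z-\frac2nHz\Big),\qquad \Pi H\Pi=H-\frac{zp^\top+pz^\top}n,$$
for a vector $p$ with $|p|\le|Hz|$. Hence $\mathcal Lx=s^2\sigma''(z)\circ\operatorname{diag}H+e_1$, where $|e_1|\le Cs^2|Hz|/n$. Define
$$e_2=-\tfrac2ns^2\sigma'(z)\circ p,\qquad \tilde x=z\circ\sigma'(z)-\mathbb E[g\sigma'(g)]\mathbf 1,$$
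$$S=\mathbb Es^2\sigma'(z)\sigma'(z)^\top,\qquad N=\mathbb Es^2x\,\sigma''(z)^\top.$$
Both $e_1$ and $e_2$ have $L^2$ norm at most $C\|H\|/\sqrt n$. Write $\operatorname{sym}A=(A+A^\top)/2$. The derivative of $\mathbb Exx^\top$ is
$$X=S\circ H+\operatorname{sym}(N\operatorname{Diag}H)+\operatorname{sym}\mathbb E(xe_1^\top+\tilde xe_2^\top),$$
plus a multiple of $\operatorname{sym}(\mathbf 1\,\mathbb Ee_2^\top)$. This extra term has norm $O(\|H\|)$ and vanishes after conjugation by $P$. We treat the three terms of $X$ in turn.

*First term.* We can couple $w$ with a standard $\xi$ so that $s\sigma'(z_i)=\sigma'(\xi_i)+o(1)$ in $L^2$, uniformly in $i$. Entrywise multiplication by a matrix $(\langle f_i,f'_j\rangle)$ has norm at most $\max\|f_i\|\max\|f_j'\|$, for both matrix norms. Therefore
$$\|S\circ H-\rho vH\|_\bullet\le o(1)\|H\|_\bullet+C\|H\|_{\rm dg}.$$

*Second term.* Let $\partial_j$ now differentiate along the $j$th column of $P$, so that $\partial_jz_j=s(1-(1+z_j^2)/n)$. Gaussian integration by parts gives
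$$\tfrac kn\,\mathbb E[s^2\sigma''(z_j)f]=\mathbb E\big[s\sigma'(z_j)\big(f\,(\Sigma^{-1}w)_j-\partial_jf\big)\big]+O(\|f\|_2/\sqrt n).\tag{2}$$
Take $f=\langle u,x\rangle$ and use (F1). Every column of $N$ then has norm at most $C\sqrt\kappa$, so the second term has Frobenius norm at most $C\sqrt\kappa\|H\|_{\rm dg}$. Next take $f=x_j$. Since
$$\mathbb E\big((\Sigma^{-1}w)_j-w_j\big)^2=(\Sigma^{-1})_{jj}-2P_{jj}+\Sigma_{jj}=o(1),$$
we get $S_{jj}+N_{jj}=\theta v+o(1)$.

*Third term.* By (F1), its Frobenius norm is at most $C\sqrt{\kappa/n}\,\|H\|$. Its diagonal has norm at most $C\|H\|/\sqrt n$.

Since $\|PXP-X\|_{\rm dg}\le3\|X\|/\sqrt n$ and $T=v+o(1)$, both claimed bounds hold for $PXP/T$. Because $\operatorname{tr}H=0$, the diagonal bound gives
$$|\operatorname{tr}PXP|/\sqrt n\le o(1)\|H\|_{\rm dg}+C\|H\|/\sqrt n .$$
The derivative of $\Phi$ is $(PXP-\Phi\operatorname{tr}(PXP)/n)/T$. Its trace term fits within both bounds, since $\|\Phi\|_F\le C\sqrt{n\kappa}$ and $\|\Phi\|_{\rm dg}\le C\sqrt n$. The last assertion follows from the bound on $X$ and from (2) with $f=1$. ∎

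**Lemma 10.** There are absolute constants $L\ge1$, $\delta\in(0,1/2)$ and $r<1$ such that $\Xi=\Delta+L(\Delta_1+\Delta_1^2)$ has the following property. For $\Sigma\in\mathcal K_\delta$ and $1\le t\le cd$, with probability at least $1-e^{-t}$,
$$\Xi'\le r\,\Xi+C\varepsilon,\qquad\varepsilon=\sqrt{(n+t)/d}.$$

*Proof.* Let $|u|=1$. By (F1), $\langle u,y\rangle^2$ has subexponential norm at most $C\kappa$.

We claim that $\sum u_iy_i^2$, once centered, has subexponential norm at most $C\sqrt\kappa$. For $\bar y$ in place of $y$, use the Gaussian inequality $\|f-\mathbb Ef\|_p\le C\sqrt p\,\|\nabla_\xi f\|_p$. Here the gradient is at most $C\sqrt\kappa\,|u\circ\bar y|$, and $|\bar y_i|\le C(1+|w_i|)$. Replacing $\bar y$ by $y$ changes the sum by $O(n)$ on an event of probability $e^{-cn}$, which proves the claim.

Bernstein's inequality and a net of the sphere now give
$$\|\hat F-F\|\le C\kappa\varepsilon,\qquad\|\hat F-F\|_{\rm dg}\le C\sqrt\kappa\,\varepsilon .\tag{3}$$
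In particular $|\hat T-T|\le C\sqrt{\kappa/n}\,\varepsilon$, so $\Sigma'-\Phi(\Sigma)$ obeys the same two bounds. Fix $r_0\in(\max(\rho,\theta),1)$. Lemma 9 with $\tilde\Sigma=\Sigma_*$ and Young's inequality give
$$\Delta'\le r_0\Delta+C(\Delta_1+\Delta_1^2)+C\kappa\varepsilon,$$
$$\Delta_1'+\Delta_1'^2\le r_0(\Delta_1+\Delta_1^2)+C\sqrt\delta\,\Delta+C\kappa\varepsilon .$$
Choose $L$ large, then $\delta$ small, then $c$ small, and use $\kappa\le1+\Xi$. ∎

### 7.5 Return from every state

Fix $\delta$ from Lemma 10, and then $\delta_1,c_1$ from Lemma 7(iv). Choose $\epsilon$ in Lemma 7(iii) so that its conclusion implies
$$q'\le(1-c_2)\max(q,1+\delta_1)$$
for some $c_2>0$. Choose $B$ so that $(1-c_2)^B$ is at most half the constant in Lemma 7(ii). Let $\delta_2$ be such that (iii), with $p=B+1$, and (iv) apply whenever $\mathcal D\le\delta_2$. Define the *core*
$$\mathcal C=\{\lambda\ge1-\delta,\ q\le1+\delta_1,\ \Xi\le\delta_3n\},$$
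with $\delta_3$ so small that $\mathcal C\subset\mathcal K_\delta\cap\{\mathcal D\le\delta_2\}$. By Lemmas 7 and 10, one step leaves $\mathcal C$ with probability at most $e^{-cd}$.

**Lemma 11.** There is a function $\mathcal V$, zero on $\mathcal C$ and at least one elsewhere, such that
$$\mathbb E\mathcal V'\le(1-c)\mathcal V+e^{-cd},\qquad \mathcal V\le\exp\big(C\log n\log(4/\lambda)\big).$$

*Proof.* Put $\bar q=\max(q,(1-c_2)(1+\delta_1))$. For a constant $A$ chosen below, let
$$V=2n^{AU}\bar q^B/\lambda,\qquad \mathcal V=V1_{\mathcal C^c}.$$
The size bound follows from $U\le\log(2/\lambda)$ and $q\le n$.

If $q\le2$, then $\Delta\le n\sqrt{\mathcal D}+2$ and $\Delta_1^2\le6n\mathcal D$. So there is $\delta_4\le\delta_2$ such that $q\le2$ and $\mathcal D\le\delta_4$ imply $\Xi\le\delta_3n$. Outside $\mathcal C$, on the events of Lemma 7, there are three cases.

1. If $\mathcal D>\delta_4$, then $V'/V\le Cn^{B-cA\delta_4}\le1/2$ for $A$ large.
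2. If $\mathcal D\le\delta_4$ and $q>1+\delta_1$, then $n^{A(U'-U)}\le1+o(1)$ as $n\to\infty$. By the choice of $B$, we get $V'/V\le1/2+o(1)$.
3. Otherwise $\lambda<1-\delta$ and $\bar q'\le\bar q$, so $V'/V\le(1+o(1))/(1+c_1)$.

Failure of (i), (ii) or (iv) contributes $o(1)$ to $\mathbb EV'/V$, by Lemma 8 and Cauchy–Schwarz. This uses $d/\log^{6.8}n\gg n+\log n\log d$. Failure of (iii) alone contributes at most $Cn^Bd^{-B-1}$.

Inside $\mathcal C$ we have $V\le n^C$. Lemma 8 and the exit probability then give $\mathbb E\mathcal V'\le e^{-cd}$. ∎

### 7.6 Proof of Theorem 2

Let $j=\min(\lfloor\ell/2\rfloor,\lceil C\log d\rceil)$. By Lemma 11, the chain lies in $\mathcal C$ at all times from $\ell-1-j$ to $\ell-1$, except with probability $e^{-c\ell}+e^{-cd}$. Apply Lemma 10 to the $i$th step from the end with parameter $t+i+1$. Outside a further event of probability $e^{-t}/4$,
$$\Xi(\Sigma_{\ell-1})\le r^jn+C\varepsilon\le e^{-c\ell}+C\varepsilon .\tag{4}$$
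Decreasing $c$ in the range of $t$, we may assume the right side is at most one.

Next we show that $G_*\succeq c(I+m^2\mathbf 1\mathbf 1^\top)$. On $\mathbf 1^\perp$, the eigenvalue of $G_*$ is $nT/k\ge1/4$. The remaining eigenvalue is $\mathbb E(n^{-1/2}\sum_i\sigma(z_i))^2$, with $z=\phi(\xi)$.

- For CELU, (F1) bounds it below by $(m\sqrt n-C)^2$.
- For SELU, expand to first order in the sample mean and variance of $\xi$. The normalized sum converges in law to a centered normal with variance $\operatorname{Var}(\sigma(g)-b_1g-b_2g^2)$, for some constants $b_1,b_2$. This is positive because $\sigma$ is not a polynomial, and Fatou's lemma gives the bound.

Consequently $\|G_*^{-1/2}\|$ and $|G_*^{-1/2}m\mathbf 1|$ are bounded. Condition on a state $\Sigma_{\ell-1}\in\mathcal C$ satisfying (4). By (F1), the vector $G_*^{-1/2}\sigma(z)$ has bounded subgaussian norm. By the last part of Lemma 9, its second moment matrix is within $C\Xi$ of $I$. As in (3), the empirical second moment adds an error $C\varepsilon$, except with probability $e^{-t}/4$. This proves the norm bound. The eigenvalue bound follows from the min–max principle. ∎

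### 7.7 Proof of Theorem 1

Start two chains in $\mathcal C$, and couple their rows by $w=\Sigma^{1/2}\xi$ and $\tilde w=\tilde\Sigma^{1/2}\xi$. Write
$$Z=(\hat F-F)/T,\qquad\text{so that}\qquad\Sigma'=\frac{\Phi(\Sigma)+Z}{1+\operatorname{tr}Z/n}.\tag{5}$$
Fix a small $\epsilon>0$. After $C\log n$ steps, both chains remain in $\mathcal C$ with $\Xi\le1$ and $\|Z\|\le\epsilon$, except with probability $e^{-cd}$ per step. Call such steps good.

For $L_1$ large, Lemma 9 shows that $\Phi$ is a strict contraction on this region for the norm $\|H\|_\star=\|H\|_F+L_1\|H\|_{\rm dg}$. We assume $\delta$ was fixed small enough for this.

We have $|z-\tilde z|\le2s|w-\tilde w|$ and $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_F\le\|\Sigma-\tilde\Sigma\|_F$. So $y/\sqrt T$ and $\tilde y/\sqrt{\tilde T}$ differ by at most $C\|\Sigma-\tilde\Sigma\|_F$ in $L^2$. Both have length $O(\sqrt n)$, and the rows are independent. Hence
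$$\mathbb E\|Z-\tilde Z\|_F^2\le C\frac nd\|\Sigma-\tilde\Sigma\|_F^2 .$$
On a good step, (5) gives
$$(1-\epsilon)\|\Sigma'-\tilde\Sigma'\|_\star\le\|\Phi(\Sigma)-\Phi(\tilde\Sigma)\|_\star+C\|Z-\tilde Z\|_F.$$
The expected distance, restricted to good steps, therefore contracts by an absolute factor.

By Pinsker's inequality, the laws of the next $d$ Gaussian rows differ by at most $C\sqrt d\,\|\Sigma-\tilde\Sigma\|_F$ in total variation. Let $\mathcal Q$ be the kernel of $j=\lceil C\log d\rceil$ steps. The above and Lemma 11 give
$$\|\mathcal Q(\Sigma,\cdot)-\mathcal Q(\tilde\Sigma,\cdot)\|_{tv}\le1/d\quad(\Sigma,\tilde\Sigma\in\mathcal C),\qquad \mathcal Q\mathcal V\le(1+\mathcal V)/d .$$

We finish with the weighted metric of Hairer and Mattingly [12],
$$\mathsf d(\Sigma,\tilde\Sigma)=1_{\Sigma\ne\tilde\Sigma}\big(1+\mathcal V(\Sigma)+\mathcal V(\tilde\Sigma)\big).$$
From any two distinct states, the laws under $\mathcal Q^2$ differ by at most $3\mathsf d/d$ in total variation. Their expectations of $\mathcal V$ sum to at most $4\mathsf d/d$. So $\mathcal Q^2$ contracts the associated transport distance, which is a complete weighted total variation distance, by the factor $7/d$.

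Its unique fixed point is invariant for the one-step kernel and has $\mathbb E\mathcal V\le1$. The law of $\Sigma_\ell$ is within $(2+\mathcal V(\Sigma_0))(7/d)^{\lfloor\ell/2j\rfloor}$ of it. This is at most $e^{-c\ell}$ for $\ell\ge\ell_0+C\log d$. Finally, the law of $h_{\ell+2}$ is obtained from that of $\Sigma_\ell$ by a fixed kernel. ∎

### 7.8 Proof of Corollary 3

Let $\ell\to\infty$ in (4). Under $\pi_*$, we get $\mathbb E\Xi^2\le Cn/d$, and $\Xi$ exceeds any fixed positive number with probability exponentially small in $d$. Such events are negligible, since all quantities below are bounded by a power of $n$.

Put $H=\Sigma-\Sigma_*$. By (5), Lemma 9 and $\mathbb E(\operatorname{tr}Z/n)^2\le C/d$,
$$H'=\rho H+Z+R,\qquad \mathbb E\|R\|_F^2\le o(1)\,\mathbb E\|H\|_F^2+Cn/d .$$
Given $\Sigma$, the matrix $Z$ is centered, and
$$\mathbb E\|Z\|_F^2=\frac{\mathbb E|y|^4-\|F\|_F^2}{dT^2}=(1+o(1))\frac{n^2}d .$$
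Here $\|F\|_F^2=O(n)$, and $|y|^2/n$ has variance $o(1)$ by (F2) and the Gaussian Poincaré inequality for $\bar y$.

Set $x^2=(d/n^2)\,\mathbb E\|H\|_F^2$. Stationarity gives $\big|x-\sqrt{\rho^2x^2+1+o(1)}\big|\le o(1)(1+x)$. Hence $x^2\to(1-\rho^2)^{-1}$. ∎

## 8 Limitations and future directions

**Other activations.** We treat two of the six activations in [1]. Lemmas 4 and 9 use little about $\sigma$, but Lemmas 5, 6 and 8 use its shape. We make no claim for ReLU, tanh, sigmoid or sine.

**Batch size and width.** The threshold $n_0$ is large, and we have not computed it. The factor $\log^7n$ comes from the global return argument. We do not know whether $d\ge Cn$ suffices.

**Training.** All results concern Gaussian weights at initialization.

## Appendix A: Proof of Lemma 5

Let $\varphi$ be the standard normal density, and write $\langle f\rangle=\int_0^\infty f\varphi$. The Gaussian integrals below reduce to
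$$\varphi(0)\approx0.398942,\qquad p_1=\langle e^{-x}\rangle\approx0.261578,\qquad p_2=\langle e^{-2x}\rangle\approx0.168102,$$
through $\langle xe^{-jx}\rangle=\varphi(0)-jp_j$. For example,
$$m=\varphi(0)-\alpha(\tfrac12-p_1),\qquad v=\tfrac12+\alpha^2(\tfrac12-2p_1+p_2)-m^2.$$

**Step 1: the normalizer.** Put $\Omega=\bar s-1+(Y-1)/2$ and $\eta=\mathbb E\Omega=\mathbb E\bar s-1$. For $s\le11$,
$$\Omega=\frac{(\sqrt Y-1)^2(\sqrt Y+2)}{2\sqrt Y}\ge\frac{(Y-1)^2}{2(Y+1)}.$$
For $s>11$ the same lower bound holds, because $\Omega\ge9.5$. We have $\mathbb E(Y-1)^2=2\mu$ and $\mathbb E(Y-1)^3\le8\mu$, so $\mathbb E(Y-1)^2(Y+1)\le12\mu$. Cauchy–Schwarz gives $\eta\ge\mu/6$.

**Step 2: an upper bound on $T$.** For $x\ge0$, let
$$\psi(x)=\tfrac12\big[(\sigma(x)-m)^2+(\sigma(-x)-m)^2-x^2\big],\qquad\Psi_0(t)=\mathbb E\psi(t|g|)=\Psi(t)-t^2/2.$$
Since $m(\alpha-1)=0$, we have $\psi'(x)=(1-e^{-x})(\alpha^2e^{-x}-m)$. Thus
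$$\Psi_0'(1)=2\alpha^2(2p_2-p_1)-2mp_1=2\theta v-1,$$
which is $0.06528$ for CELU and $0.41788$ for SELU.

Consider $f(t)=\Psi_0(t)-0.013t^2$. The function $\psi''-0.026$ changes sign once, from positive to negative, at some $x_0$. The sign of $f''(t)$ is that of
$$\int_0^\infty x^2(\psi''(x)-0.026)\,e^{-(x^2-x_0^2)/2t^2}dx,$$
which decreases in $t$. So $f$ is first convex and then concave.

The numbers above give $f(0)=m^2<f(1)-f'(1)$, the right side being $0.0669$ for CELU and $0.0009$ for SELU. Hence $t=1$ lies in the concave part, and the tangent there dominates $f$ everywhere. With $a_0=\Psi_0'(1)-0.026>0$, this reads
$$\Psi_0(t)\le v-\tfrac12+a_0(t-1)+0.013(t^2-1).\tag{A1}$$
Since $t-1\le(t^2-1)/2$, the second claim of the lemma follows.

Next we check that $\psi''+\psi'/x\ge-0.17$. This expression equals $\alpha^2f_1-mf_2$, where
$$f_1=2e^{-2x}-e^{-x}+e^{-x}\frac{1-e^{-x}}x,\qquad f_2=e^{-x}+\frac{1-e^{-x}}x .$$
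With $p=e^{-x/2}\le(1-e^{-x})/x$, we get $f_1\ge2p^4+p^3-p^2\ge-0.05$, which settles SELU. For CELU and $x\ge1.8$, use also $f_2\le0.63$. For CELU and $x\le1.8$, use $\psi'\ge0$ and $\psi''\ge-(1+m)^2/8>-0.17$.

Let $\psi_1=\psi+0.0425x^2$. By the last paragraph, $(s,x)\mapsto\psi_1(stx)$ has a nonnegative mixed derivative. Put $g_i=w_i/t_i$ and $s_2=\min(s,2)$. Šidák's inequality [13] says that a symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian law. So $s_2$ and $|g_i|$ are negatively quadrant dependent. For such a pair, the expectation of a function with nonnegative mixed derivative is at most its value under independence [14]. Together with (A1) and $\operatorname{av}_it_i\le1=\operatorname{av}_it_i^2$, this gives
$$\operatorname{av}_i\mathbb E\psi_1(s_2|w_i|)\le v-\tfrac12+0.0425+a_0(\mathbb Es_2-1)+0.0555(\mathbb Es_2^2-1).$$

Three elementary bounds complete the step.

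- Since $(2-s_2)^2\le Y$, we have $\mathbb Es_2^2-1\le4(\mathbb Es_2-1)$.
- We have $\operatorname{av}_is_2^2w_i^2=(s_2/s)^2\ge1-(\bar s-s_2)$.
- We have $\psi(sx)-\psi(s_2x)\le\frac{\alpha^2}{2e}(\bar s-s_2)$. Indeed $x\psi'\le\alpha^2/e$, and the total increase of $\psi$ is at most $\alpha^2/2$.

Put $\Gamma=\Psi_0'(1)+0.196$, which exceeds $\alpha^2/(2e)+0.0425$. Since $T\le\frac12+\operatorname{av}_i\mathbb E\psi(|z_i|)$, we conclude that
$$T\le v+\Gamma\eta.\tag{A2}$$

**Step 3: a lower bound on $K_i$.** We test $a_i$ against $b(g_i)$, where
$$b(x)=\varphi(x)^{-1}\int_x^\infty(\sigma-m)\varphi>0 .$$
This function solves $b+xb'-b''=\sigma'$, and $\|b(g)\|_+^2=\mathbb E\sigma'(g)b(g)=v$.

For $x\ge0$, we have $b(x)=1-mM(x)\ge b(0)$, where $M$ is the Mills ratio. The function $b_-(x)=b(-x)$ is nonincreasing on $x\ge0$. Indeed, $b_-'(0)=-m$ and $b_-'(\infty)=0$, and the equation $b_-'''=2b_-'+xb_-''+\alpha e^{-x}$ excludes a positive maximum of $b_-'$.

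Define
$$\beta(t)=\mathbb E\sigma'(tg)b(g)=\langle b+\alpha e^{-tx}b_-\rangle.$$
It is strictly decreasing, with $\beta(1)=v$ and $\beta\ge\langle b\rangle\ge0.435$. By duality,
$$\Lambda(t,1)=\|\sigma'(tg)\|_-^2\ge\beta(t)^2/v.\tag{A3}$$

Put $\chi(u)=(1-u)e^{-u}$. For $u\ge0$,
$$\bar se^{-su}\ge e^{-u}-\tfrac12\chi(u)(Y-1)-0.17\,\Omega .$$
For $s\le11$, this is the tangent inequality at $Y=1$ for $Y\mapsto s(e^{-su}+0.17)$. That function is convex because $e^{-x}(x^2-5x+3)\ge-0.51$. For $s>11$ the right side is negative.

Gaussian regression gives $\mathbb E[Y\mid g_i]=1+\tau_i(g_i^2-1)$, where $\tau_i=(\Sigma^2)_{ii}/(nt_i^2)\in[0,1]$ and $\operatorname{av}_i\tau_it_i^2=\mu$. Averaging over $\pm w$, we obtain
$$\sqrt{vK_i}\ge\mathbb Ea_ib(g_i)\ge\beta(t_i)+\gamma\eta-\tfrac12\tau_iI(t_i),\tag{A4}$$
where
$$\gamma=\tfrac12b(0)(1-0.17\alpha),\qquad I(t)=\big\langle(x^2-1)(b+\alpha\chi(tx)b_-)\big\rangle .$$

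It remains to bound $I$. Direct integration gives $\langle(x^2-1)b\rangle=m\varphi(0)/3$. The equation for $b$ gives $\mathbb E(1-g^2)b(g)=\frac13\mathbb E(1-g^2)\sigma'(g)$. Hence
$$j_0:=\langle(1-x^2)b_-\rangle=\tfrac13\big[m\varphi(0)+\alpha(\varphi(0)-p_1)\big]\ge0.067.$$
The positive part $\chi_+$ is nonincreasing, with $\chi_+(t)\ge(1-t)_+^2$. The negative part satisfies $\chi_-(u)\le\min(e^{-2},0.051u^2)$. Therefore
$$I(t)\le\frac{m\varphi(0)}3-\alpha j_0(1-t)_+^2+\alpha b(0)\int_0^1(1-x^2)\chi_-(tx)\varphi(x)\,dx .$$
The integral is at most $\min(0.033,\,0.0028t^2)$. For CELU, the first two terms sum to at most $0.0214-0.067(1-t)_+^2\le0.032t^2$. For SELU their sum is nonpositive. So $I(t)\le\min(0.06,\,c_It^2)$, with $c_I$ as in the table.

| | $\Gamma$ | $\gamma$ | $c_I$ | $\dfrac{2\gamma-\Gamma}{6v+\gamma}$ | $2.5c_I$ |
|---|---|---|---|---|---|
| CELU | 0.2613 | 0.3315 | 0.035 | $>0.099$ | 0.0875 |
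| SELU | 0.6139 | 0.3578 | 0.005 | $>0.017$ | 0.0125 |

**Step 4: conclusion.** The right side of (A4) exceeds $0.4$, so
$$\log(vK_i)\ge2\log(\beta(t_i)+\gamma\eta)-2.5c_I\tau_it_i^2 .$$
The function $\beta+\gamma\eta$ is a positive mixture of exponentials, and hence log-convex. Put $\bar t=\operatorname{av}_it_i$. Jensen's inequality, (A2) and $v(v+\Gamma\eta)\le(v+\Gamma\eta/2)^2$ give
$$\operatorname{av}_i\log K_i-\log T\ge2\log\frac{\beta(\bar t)+\gamma\eta}{v+\gamma\eta}+2\log\frac{v+\gamma\eta}{v+\Gamma\eta/2}-2.5c_I\mu .$$
Since $\eta\le10$, the first term is at least $c(1-\bar t)=\frac c2\operatorname{av}_i(t_i-1)^2$. By Step 1 and $\mu\le1$, the second term is at least
$$\frac{(2\gamma-\Gamma)\eta}{v+\gamma\eta}\ge\frac{2\gamma-\Gamma}{6v+\gamma}\,\mu .$$
By the table, this exceeds $2.5c_I\mu$ by at least $0.004\mu$. ∎
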